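# How many change-points can a graphon hide?

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic network can change its graphon many times while most nodes keep their latent positions. We ask how much this persistence helps when successive graphons are unrelated and error is measured row by row. It need not make any given time window easier, but it limits how many windows can be hard. With $n$ nodes, windows of $h$ snapshots and $R$ node moves in total, the minimax number of windows with squared row-wise error above $\Delta$ has order
$$\frac{(n+R)\log n}{hn^2\Delta^{3/2}},$$
capped at the number of windows. This holds for $\Delta$ between the known-position rate (up to a logarithm) and $(nh)^{-2/3}$. On a range of signals too weak to detect one at a time, the same quantity is the minimax number of missed change-points, including those that move a single node. For fixed positions it does not grow with the horizon $T$. We also give a polynomial-time procedure whose bound on missed change-points grows as $\sqrt T$, and a low-degree lower bound that matches it up to logarithms.

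## 1 Introduction

Zhao, Chen and Lin [1] detect change-points in a dynamic network by estimating a graphon in each window of $h$ snapshots. They measure changes by
$$d_{2,\infty}(P,Q)^2=\max_i n^{-1}\|P_{i\cdot}-Q_{i\cdot}\|^2,$$
which registers even one node switching community. Their procedure finds every change whose squared size exceeds $(nh)^{-1/2}$ by a logarithmic factor. The number of changes may grow, and the graphons of different segments may be unrelated.

All these graphons are nevertheless evaluated on the same nodes. A weak change is hard to see because we do not know which nodes to average over, and every weak change carries a little information about that. This suggests a question: **how many changes can stay hidden before they give the latent positions away?**

We answer it for both graphon estimation and change-point detection. Take $h$ bounded and $R=O(n)$, for example. The guarantee of [1] then stops at squared size $n^{-1/2}$. Our procedure finds all but $O(\sqrt{n/\log n})$ of the changes of squared size at least $C\log n/n$, with no false alarm, over any polynomial horizon. This number of exceptions is optimal.

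The main obstacle is that a single-node switch carries too little information to reveal the positions at the required speed. We therefore learn them from the estimation problem. In each window, a tournament among orderings of the nodes either estimates every row accurately or produces an exponentially small set of orderings that contains the true one. The second outcome cannot occur often.

Section 2 reviews related work. Section 3 treats estimation, Section 4 treats change-points and computation, and Section 5 concludes. All proofs are in the supplementary material.

## 2 Related work

Neighborhood smoothing [2] and its dynamic version [1] have squared row-wise error of order $(\log n/(nh))^{1/2}$. They allow the pieces of the graphon to shrink with $n$, whereas we keep their width fixed. Frobenius rates are known for one graph [3] and for graphons that vary smoothly in time [4], and [5] also exploits temporal smoothness. We assume no relation between successive graphons.

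For dense networks with segments of length $h$, Wang, Yu and Rinaldo [6] locate every change when $n^{-2}\|P_{j+1}-P_j\|_F^2\gtrsim 1/(nh)$, up to logarithms. For a Lipschitz change at fixed positions, this corresponds to $\Delta\gtrsim(nh)^{-2/3}$. Minimax tests for one change appear in [7, 8], and [9] pools a finite-rank latent space model over time to recover all changes. To our knowledge, the number of unavoidable misses below the single-change boundary has not been determined for graphon networks. Our computational results are closest to those of Lei, Zhang and Zhu [10]. In a two-block multilayer model, they find that information about the communities accumulates linearly in the number of layers, but only as its square root for efficient methods.

We borrow several tools. The estimator combines selection by pairwise tests [11] with multiplicative weights, including switching experts and asymmetric updates [12–14]. The efficient procedure combines the two-copy statistics of [6], Kronecker products as in tensor PCA [15], and matrix exponential weights [16]. The lower bounds use the second-moment method familiar from sparse PCA [17, 18], and the cumulant bound of Schramm and Wein [19], which Luo and Gao [20] applied to graphons.

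## 3 Tournament smoothing for dynamic networks

We observe symmetric adjacency matrices $A^{(1)},\dots,A^{(T)}$ with change-points $0=\tau_0<\tau_1<\dots<\tau_J<\tau_{J+1}=T$. On the $j$th segment $(\tau_{j-1},\tau_j]$, the link probabilities are
$$(P_j)_{il}=f_j(\xi_i^{(j)},\xi_l^{(j)}).$$
Given the positions, the entries $A^{(t)}_{il}$, $i\le l$, are independent Bernoulli variables. Each $f_j$ belongs to the following class from [1, 2].

**Definition 3.1 (Piecewise Lipschitz graphons).** A symmetric $f:[0,1]^2\to[0,1]$ is in $\mathcal F_{\delta;L}$ if $[0,1]$ splits into intervals longer than $\delta$, called pieces, such that $f$ is $L$-Lipschitz in each argument on every product of two pieces.

The pieces may differ between segments. Each vector $\xi^{(j)}$ has i.i.d. uniform coordinates. These vectors may be coupled in any way, subject to a budget of node moves:
$$\sum_{j=1}^J\#\{i:\xi_i^{(j)}\ne\xi_i^{(j+1)}\}\le R.$$
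Thus $R=0$ means fixed positions, and $R=nJ$ allows fresh positions in every segment.

Throughout, $L>0$, $\delta\in(0,1)$ and $\gamma>0$ are fixed, $n$ is large, and the constants $c,C,C_0$ depend only on $(L,\delta,\gamma)$. The window length $h\le n$ is a multiple of 4, every segment has length at least $5h$, and $15h\le T\le n^\gamma$. For a large $C_0$, put
$$\Delta_0=C_0\Big(\frac1{n\sqrt h}+\frac{\log n}{nh}\Big),\qquad \mathsf M(\Delta)=\frac{(n+R)\log n}{hn^2\Delta^{3/2}}.$$
The first term of $\Delta_0$ is the classical rate for a bivariate Lipschitz function at known design points [21]. The second matters only when $h\le\log^2n$.

Window $b$ is $((b-1)h,bh]$, for $b\le N=\lfloor T/h\rfloor$. It is *pure* if it lies in one segment. Write $\bar A_{b,1},\dots,\bar A_{b,4}$ for the averages over its four quarters.

Tournament smoothing (TS) processes the windows in order. It runs the following steps separately at each level $\Delta\in\{\Delta_0,2\Delta_0,4\Delta_0,\dots\}\cap(0,1]$, with
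$$r=\sqrt{n\Delta},\qquad m=\Big\lfloor\min\Big\{\frac\delta4,\frac1{320L}\Big\}n\sqrt\Delta\Big\rfloor,\qquad \varepsilon=e^{-mhr^2/12800}.\tag{1}$$

***Lists.*** Let $\sigma$ be an ordering of the nodes. Choose a set $S$ of $m$ consecutive nodes. Partition all nodes by cutting $\sigma$ after every $m$th node and in at most $1/\delta$ further places. Form the vector whose $l$th entry is the average of $\bar A_{b,1}$ over $S\times(\text{the class of }l)$. The list $\mathcal L(\sigma)$ consists of all such vectors, so it has at most $n^{1+1/\delta}$ members.

***Contests.*** For $v\ne v'$, define
$$\operatorname{mar}(x;v',v)=\frac{\|x-v\|^2-\|x-v'\|^2}{\|v-v'\|}.$$
Say that $v'$ *displaces* $v$ at row $i$ if $\operatorname{mar}((\bar A_{b,2})_{i\cdot};v',v)>r/5$. Say that $\sigma'$ *beats* $\sigma$ if, at $m/2$ or more rows, every member of $\mathcal L(\sigma)$ is displaced by some member of $\mathcal L(\sigma')$.

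***Weights.*** A history is an initial ordering together with a sequence of $R'\le nT$ moves. A move names a window, a node, and the rank at which that node is reinserted. The history starts with weight $\{2\,n!\,(2n^2T)^{R'}\}^{-1}$, so the initial weights sum to at most one. Applying the moves dated at most $b$ gives its ordering for window $b$. Let $\pi$ be the distribution of this ordering under the current normalized weights. To *reward* a set of orderings is to multiply the weights of the corresponding histories by $\varepsilon^{-1/2}$.

***Tournament.*** Let $\mathcal U=\{\sigma:\pi\{\sigma':\sigma'\text{ beats }\sigma\}\le\varepsilon\}$.

- If $\pi(\mathcal U)\le\varepsilon$, reward $\mathcal U$ and return no list.
- Otherwise draw $\hat\sigma\sim\pi(\cdot\mid\mathcal U)$, return $\mathcal L(\hat\sigma)$, and reward the orderings that beat $\hat\sigma$.

Finally, pool the zero vector and the lists returned at all levels. Row $i$ of the estimate $\hat P_b$ is the pooled vector nearest to $(\bar A_{b,3})_{i\cdot}$. The procedure does not need to know $R$ or $J$.

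For any estimator, let $\operatorname{Bad}(\Delta)$ be the number of pure windows whose squared $d_{2,\infty}$ error exceeds $\Delta$.

**Theorem 3.2 (Error count of TS).** *With probability at least $1-1/(nT)$, TS satisfies $\operatorname{Bad}(\Delta)\le C\,\mathsf M(\Delta)$ simultaneously for all $\Delta\ge\Delta_0$.*

**Theorem 3.3 (Optimality of TS).** *If $\Delta_0\le\Delta\le c(nh)^{-2/3}$, then for every estimator there is a model with*
$$\mathbb E\operatorname{Bad}(\Delta)\ge c\min\{T/h,\ \mathsf M(\Delta)\}.$$

When $R=O(n)$, Theorem 3.2 says that the $j$th largest squared error among pure windows is at most
$$\max\Big\{\Delta_0,\ C\Big(\frac{\log n}{jnh}\Big)^{2/3}\Big\}.$$
So the $j$th worst window has an effective sample of $jh$ snapshots, even if no graphon lasts longer than $5h$.

**Remark 3.4.** Pooled Frobenius bounds do not yield this count. An error of size $\Delta$ on $m$ rows contributes only about $\Delta^{3/2}$ to $n^{-2}\|\hat P-P\|_F^2$. In the range of Theorem 3.3, this is below the error $1/(n\sqrt h)$ that every window can incur even with known positions.

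## 4 TS-based multiple change-point detection

An estimate is a *false alarm* if no change-point lies at distance less than $2h$ from it. A change-point is *missed* if no estimate does. Put $\Delta^j=d_{2,\infty}(P_j,P_{j+1})^2$ and $\Delta^*=\min_j\Delta^j$. Let $\operatorname{Miss}(\Delta)$ count the missed change-points with $\Delta^j\ge\Delta$.

### 4.1 A screening and thresholding algorithm

Some $\hat P_b$ are inaccurate, and we do not know which. We therefore use them only to propose directions, which are tested on the unused fourth quarters.

***Screening.*** For $2\le b\le N-1$, let $v_i=(\hat P_{b+1}-\hat P_{b-1})_{i\cdot}$. With the convention $0/0=0$, set
$$\Gamma(b)=\max_i\big\langle(\bar A_{b+1,4}-\bar A_{b-1,4})_{i\cdot},\ v_i/\|v_i\|\big\rangle.$$

***Thresholding.*** Raise an alarm at $b$ if $\Gamma(b)>4\sqrt{\log(nT)/h}$. Report $bh$ if there is an alarm at $b$ and none at $b-1$ or $b-2$.

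### 4.2 Theoretical guarantee and lower bound

**Theorem 4.1 (Missed change-points).** *With probability at least $1-2/(nT)$, there is no false alarm, no change-point is reported twice, and $\operatorname{Miss}(\Delta)\le C\,\mathsf M(\Delta)$ for all $\Delta\ge64\Delta_0$.*

**Theorem 4.2 (Hidden change-points).** *If $\Delta_0\le\Delta\le c\{\sqrt{\log n}/(nh)\}^{4/5}$, then for every procedure there is a model with*
$$\mathbb E\big[\#\text{false alarms}+\operatorname{Miss}(\Delta)\big]\ge c\min\{T/h,\ \mathsf M(\Delta)\}.$$

For $R=0$ the proof gives more. A network with this many changes, all of size at least $\Delta$, can be within total variation distance $o(1)$ of an i.i.d. Erdős–Rényi sequence.

Suppose instead that each change moves one node, as in the design DSBM-III of [1]. Then $R=J$. If $J\ge n$ and $\Delta^*\ge\Delta\ge64\Delta_0$, the missed fraction is $O(\log n/(hn^2\Delta^{3/2}))$, which tends to zero.

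### 4.3 The price of polynomial time

TS takes exponential time. The following procedure takes polynomial time and needs no knowledge of $L$, $\delta$ or $\Delta$. For $2\le b\le N-1$, set
$$Y_b=\tfrac{\sqrt h}2(\bar A_{b+1,1}-\bar A_{b-1,3}),\qquad Y_b'=\tfrac{\sqrt h}2(\bar A_{b+1,2}-\bar A_{b-1,4}),\qquad G_b=Y_b\otimes Y_b'.$$
Call $b$ *accepted* if there is no alarm at $b-1$, $b$ or $b+1$. Let $S_b$ be the sum of $G_{b'}$ over the accepted $b'\in\{b-3,b-6,\dots\}$, and put
$$X_b=\frac{\exp(\varsigma S_b)}{\operatorname{tr}\exp(\varsigma S_b)},\qquad\varsigma=\frac1{36n\sqrt N}.$$
Raise an alarm at $b$ if $\|G_b\|_{\rm op}>36n$ or $\langle X_b,G_b\rangle>4\log(nT)$. Report as in Section 4.1.

**Theorem 4.3 (Polynomial-time guarantee).** *Suppose that $R=0$, that all $f_j$ have the same pieces, and that $C\sqrt{\log n}/(n\sqrt h)\le\Delta\le1$. With probability at least $1-C/n$, there is no false alarm and, if $\Delta^*\ge\Delta$, the number of missed change-points is at most*
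$$C\,\frac{\sqrt{T/h}\,\log n}{hn\Delta^2}.$$

**Theorem 4.4 (Low-degree lower bound).** *Let $D\ge1$ and $1/n\le\Delta\le c(D^7nh)^{-2/3}$. There is a prior on models with $R=0$ and globally Lipschitz graphons that has the following properties.*

1. *There are $N'\asymp T/h$ time slots. Slot $t$ has two change-points if $\theta_t=1$ and none otherwise, where the $\theta_t$ are i.i.d. Bernoulli$(p)$ and*
$$pN'\ge c\min\Big\{\frac Th,\ \frac{\sqrt{T/h}}{D^7hn\Delta^2}\Big\}.$$
2. *With probability tending to one, every change has size at least $\Delta$.*
3. *Every polynomial $F$ of degree at most $D$ in the observations satisfies $\mathbb E(F-\theta_t)^2\ge0.99\operatorname{Var}(\theta_t)$ for all $t$.*

For polylogarithmic $D$, these two theorems agree up to logarithms on their common range. Failure at such degrees is standard evidence of computational hardness [19], though it is not a proof against all polynomial-time algorithms.

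## 5 Conclusion

Persistent latent positions put a budget on the failures of row-wise estimation and detection. We have determined that budget up to constants in the ranges of Theorems 3.3 and 4.2. The results are theoretical: the constants are not tuned, and we report no experiments. We have not treated sparse networks, shrinking pieces, or polynomial-time procedures with moving nodes.

## 6 Supplementary material: proof of theorems

Call an event *negligible* if its probability is at most $(nT)^{-4}$. We exclude only $O(nT\log n)$ such events. In the upper bounds, we condition on positions satisfying Lemma 6.2.

**Proposition 6.1 (Sub-Gaussian bounds).**

*(i) Given the positions, $E=\bar A_{b,q}-\mathbb E\bar A_{b,q}$ satisfies $\mathbb Ee^{\langle B,E\rangle}\le e^{\|B\|_F^2/h}$ for every matrix $B$. Hence $\mathbb P(\langle B,E\rangle>y)\le\exp\{-hy^2/(4\|B\|_F^2)\}$ for $y>0$.*

*(ii) Let $Z,Z'$ be independent random vectors, each with moment generating function at most $e^{\|u\|^2/2}$. For every matrix $K$ and every $x\ge1$,*
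$$\mathbb E\langle Z,KZ'\rangle^2\le\|K\|_F^2,\qquad\mathbb P(\langle Z,KZ'\rangle>4x\|K\|_F)\le e^{-x}.$$

*Proof.* For (i), apply Hoeffding's lemma to the independent entries. Their squared coefficients in $\langle B,E\rangle$ sum to at most $2\|B\|_F^2$.

In (ii), both vectors are centered with covariance at most $I$, which gives the first bound. For the second, scale to $\|K\|_F=1/2$ and let $g$ be standard Gaussian. Then
$$\mathbb Ee^{\langle Z,KZ'\rangle}\le\mathbb Ee^{\|KZ'\|^2/2}=\mathbb Ee^{\langle g,KZ'\rangle}\le\mathbb Ee^{\|K^\top g\|^2/2}\le e^{1/4}.$$
Apply Markov's inequality. ∎

**Lemma 6.2 (Neighborhood size).** *Let $1/(n\sqrt h)\le\Delta\le1$, take $m$ from (1), and put $w=4m/n$, so that $w\le\delta$ and $Lw\le\sqrt\Delta/80$. Outside a negligible event, in every segment, each piece contains at least $m$ nodes and any $m$ consecutive positions span at most $w$.*

*Proof.* We have $m\ge n^{1/5}$. A fixed interval of length $w/2$ contains fewer than $m$ positions with probability at most $e^{-m/4}$. Take a union bound over a grid of such intervals and over the segments. Then every open interval of length $w$ contains at least $m$ positions, which gives both claims. ∎

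In the next two lemmas, fix a level and a pure window with matrix $P$. Let $\sigma^*$ order the nodes by their positions in that window.

**Lemma 6.3 (List approximation).** *Every node $i$ belongs to a set $S_i$ of $m$ nodes whose rows of $P$ are within $r/80$ of $P_{i\cdot}$. Outside a negligible event, every row of $P$ is within $r/20$ of $\mathcal L(\sigma^*)$.*

*Proof.* Let $S_i\ni i$ consist of $m$ consecutive nodes in the piece of $i$. The first claim follows from $Lw\sqrt n\le r/80$.

Let $v$ be the list vector built from $S_i$ with the extra cuts at the piece boundaries. Then $\|\mathbb Ev-P_{i\cdot}\|\le2Lw\sqrt n\le r/40$. The vector $v-\mathbb Ev$ lies in a fixed space of dimension at most $Cn/m$. Proposition 6.1(i) and a $1/2$-net of its unit sphere give, for all $i$ outside a negligible event,
$$\|v-\mathbb Ev\|^2\le C\,\frac{n/m+\log n}{mh}.$$
This is at most $(r/40)^2$ for large $C_0$, since $hn^2\Delta^2\ge C_0^2$ and $hn\Delta\ge C_0\log n$. ∎

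Given a noise matrix $E$, call row $i$ *quiet* for a set of vectors if $|\langle E_{i\cdot},v'-v\rangle|\le(r/20)\|v'-v\|$ for all $v,v'$ in that set. At a quiet row, the noise changes every margin by at most $r/10$. With $\rho=\|P_{i\cdot}-v\|$ and $\rho'=\|P_{i\cdot}-v'\|$, the triangle inequality gives
$$\operatorname{mar}(P_{i\cdot};v',v)\le2\rho,\qquad\operatorname{mar}(P_{i\cdot};v',v)\ge\rho-\rho'\quad\text{if }\rho\ge\rho'.\tag{2}$$
Call $\sigma$ *noisy* if at least $m/2$ rows of $\bar A_{b,2}-P$ fail to be quiet for $\mathcal L(\sigma)\cup\mathcal L(\sigma^*)$.

**Lemma 6.4 (Reliability of contests).** *Condition on $\bar A_{b,1}$ satisfying Lemma 6.3. Each fixed $\sigma$ is noisy with probability at most $\varepsilon^2$. If $\sigma$ is not noisy, then:*

1. *$\sigma$ does not beat $\sigma^*$;*
2. *either every row of $P$ is within $r/2$ of $\mathcal L(\sigma)$, or $\sigma^*$ beats $\sigma$.*

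*Proof.* Put $s=\lceil m/2\rceil$. If $\sigma$ is noisy, there are $s$ rows and normalized differences $u_i$ of list vectors with $\sum_i\langle E_{i\cdot},u_i\rangle>sr/20$. By Proposition 6.1(i) and a union bound over these choices, this has probability at most
$$\big(4n^{3+2/\delta}e^{-hr^2/1600}\big)^s\le e^{-shr^2/3200}\le\varepsilon^2,$$
because $hr^2\ge C_0\log n$.

Now suppose $\sigma$ is not noisy. At a quiet row, (2) shows that every margin against the nearest member of $\mathcal L(\sigma^*)$ is at most $r/10+r/10$. That member is not displaced, which proves claim 1.

If some $P_{i\cdot}$ is farther than $r/2$ from $\mathcal L(\sigma)$, all $m$ rows in $S_i$ are farther than $r/2-r/80$. More than $m/2$ of them are quiet. At each of these, the nearest member of $\mathcal L(\sigma^*)$ has margin at least
$$r/2-r/80-r/20-r/10>r/5$$
against every member of $\mathcal L(\sigma)$. Hence $\sigma^*$ beats $\sigma$. ∎

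### Proof of Theorem 3.2

Fix a level and a pure window, and condition on the past and on $\bar A_{b,1}$. This fixes $\pi$. By Lemma 6.4, the set $\mathcal N$ of noisy orderings satisfies $\mathbb E\pi(\mathcal N)\le\varepsilon^2$. Since $\hat\sigma$ is drawn only when $\pi(\mathcal U)>\varepsilon$,
$$\mathbb P(\pi(\mathcal N)>\varepsilon)\le\varepsilon,\qquad\mathbb P(\hat\sigma\text{ is drawn and lies in }\mathcal N)\le\varepsilon.$$
Both events are negligible. Outside them, claim 1 gives $\sigma^*\in\mathcal U$. The two branches of the tournament, together with claim 2, then give the following alternative:

(∗) *Either the returned list is within $r/2$ of every row of $P$, or $\sigma^*$ is rewarded.*

In every window, pure or not, the rewarded set has $\pi$-mass at most $\varepsilon$. The total weight therefore never exceeds $(1+\sqrt\varepsilon)^N\le2$.

Some history with at most $R$ moves gives the true ordering in every pure window. Its initial weight is at least $e^{-C(n+R)\log n}$. The number of times it is rewarded is thus at most
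$$\frac{C(n+R)\log n+\log2}{\frac12\log(1/\varepsilon)}\le C\,\mathsf M(\Delta).$$

The pooled list has polynomial size and is independent of $\bar A_{b,3}$. Outside a negligible event, every row of $\bar A_{b,3}-P$ is quiet for it at level $\Delta_0$, and hence at all levels. No pooled vector has a positive observed margin against the selected one. By (2), the selected vector is at most $r/10$ farther from $P_{i\cdot}$ than the best pooled vector.

The first case of (∗) therefore gives row error at most $0.6r$. This proves the theorem at each level. For any other $\Delta\le1$, use the largest level below it. For $\Delta>1$ there is nothing to prove. ∎

### A family of hard networks

All three lower bounds use one construction, with $n^{-3/2}\le\Delta\le n^{-2/3}$. Put $\lambda=15\sqrt\Delta$, and let $k$ be the largest power of two not exceeding $\min(L,1)/(4\pi\lambda)$. Set
$$\mu=n/k,\qquad\eta=20h\lambda^2.$$
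Then $n^{1/4}\le k\le n^{3/4}$, $k\asymp\Delta^{-1/2}$ and $\eta\mu\asymp hn\Delta^{3/2}$.

Divide each half of $[0,1]$ into $k$ equal cells. Let $\phi_a$ be $\sin(4\pi kx)$ restricted to cell $a$ of the left half. For $g\in\{\pm1\}^k$, let $\psi_g$ equal $g(z)\sin(4\pi kx)$ on cell $z$ of the right half, and zero on the left half. The graphon
$$f_{a,g}(x,y)=\tfrac12+\lambda\{\phi_a(x)\psi_g(y)+\psi_g(x)\phi_a(y)\}$$
is $L$-Lipschitz in each argument and takes values in $[1/4,3/4]$.

Call nodes in the left half *rows* and the others *columns*. Let $z_i$ be the cell of node $i$, and write $\sin(4\pi k\xi_i)=s_i\beta_i$ with $s_i=\pm1$ and $\beta_i\in[0,1]$. Given the halves and the $\beta_i$, all $z_i$ and $s_i$ are independent and uniform. A row $i$ and a column $l$ are linked with probability
$$\tfrac12+\lambda\beta_i\beta_ls_is_l\mathbf 1\{z_i=a\}g(z_l).\tag{3}$$
All other link probabilities are $1/2$.

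Let $\mathcal G$ be the event that every left cell has at most $2\mu$ nodes, including one with $\beta_i^2\ge1/2$, and that at least $n/5$ columns have $\beta_l^2\ge1/2$. Chernoff bounds give $\mathbb P(\mathcal G)\to1$. On $\mathcal G$, every change between the constant graphon $1/2$ and an $f_{a,g}$ has size at least $\lambda^2/20\ge\Delta$.

Use $N'=\lfloor(T-5h)/(10h)\rfloor$ consecutive slots of length $10h$. An *active* slot $t$ has graphon $f_{a_t,g_t}$ during its last $5h$ snapshots. At all other times the graphon is $1/2$.

Given an integer $M_1\asymp\log n/(\eta\mu)$, put $M=\min(M_1,N')$. Form $\min\{1+\lfloor R/n\rfloor,\lfloor N'/M\rfloor\}$ *epochs* of $M$ slots each, and give them independent positions. This uses at most $R$ moves. The number of slots in the epochs is at least
$$c\min\{T/h,\ \mathsf M(\Delta)\}.\tag{4}$$

### Proof of Theorem 3.3

Write $k=2^q$ and take $M_1=q\lfloor1/(22\eta\mu)\rfloor$. The assumption on $\Delta$ ensures $22\eta\mu\le1$. Make every slot of every epoch active. In the $t$th slot of an epoch, take $a_t=1$, and let $g_t(z)$ be bit number $t\bmod q$ of $z$, coded as $\pm1$.

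Fix an epoch satisfying $\mathcal G$, and reveal everything except one bit of one column's cell. That bit affects at most $5h\cdot2\mu\lceil M/q\rceil$ observations. Each contributes at most $22\lambda^2$ to the Kullback–Leibler divergence between the bit's two values. The total is at most $11\eta\mu\lceil M/q\rceil\le1/2$. By Pinsker's inequality, any guess of the bit is wrong with probability at least $1/4$.

Choose a window in the active half of a slot, and a row $i$ in cell 1 with $\beta_i^2\ge1/2$. Among the columns with $\beta_l^2\ge1/2$, consider the fraction for which $\hat P_{il}-1/2$ fails to have the correct sign. Its expectation is at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. In that case
$$d_{2,\infty}(\hat P,P)^2\ge\tfrac15\cdot\tfrac18\cdot\tfrac{\lambda^2}4>\Delta.$$
Sum over the slots and use (4). ∎

### Proof of Theorem 4.1

The directions $v_i$ are independent of all fourth quarters. Put $y=4\sqrt{\log(nT)/h}$. By Proposition 6.1(i), with probability at least $1-1/(nT)$, the noise in every inner product defining every $\Gamma(b)$ is at most $y$ in absolute value.

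An alarm at $b$ then requires a change-point in $((b-2)h,(b+1)h)$. Each change-point can cause alarms at no more than three consecutive indices, and indices belonging to different change-points differ by at least three. Exactly the first alarm of each group is therefore reported, and none is false.

Let $\tau_j$ lie in window $b$, with $\Delta^j\ge\Delta\ge64\Delta_0$, and put $r=\sqrt{n\Delta}$. Windows $b\pm1$ are pure. Suppose both have squared error at most $\Delta/64$. Some $u=(P_{j+1}-P_j)_{i\cdot}$ has $\|u\|\ge r$, and $\|v_i-u\|\le r/4$. Hence
$$\langle u,v_i/\|v_i\|\rangle\ge\|v_i\|-r/4\ge r/2>2y,$$
so there is an alarm at $b$. Different change-points use different windows, which gives $\operatorname{Miss}(\Delta)\le\operatorname{Bad}(\Delta/64)$. Apply Theorem 3.2. ∎

### Proof of Theorem 4.2

Take $M_1=\lfloor\log k/(16\eta\mu)\rfloor$. Since $\eta^2\mu n\asymp h^2n^2\Delta^{5/2}$ and $\eta n\ge\log n$, the assumptions give $M_1\ge1$ and
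$$k(\eta\mu)^2=\eta^2\mu n\le\tfrac1{16}\log k,\qquad2\eta\mu M\le\tfrac18\log k,\qquad M\le k.\tag{5}$$
Within an epoch, set $a_t=t$. By Hoeffding's inequality and a union bound, we can fix $g_1,\dots,g_M$ such that
$$\Big(\frac1k\sum_z\prod_{t\in I}g_t(z)\Big)^2\le\frac{10\log k}k\quad\text{whenever }|I|\in\{2,4\}.\tag{6}$$
We show that an epoch with all slots active is within total variation distance $o(1)$ of one with none active.

Condition on the halves and the $\beta_i$. All bounds below are uniform in them. Restrict the positions to the event $\mathcal B$ that each left cell has at most $2\mu$ nodes, which has probability at least $1-ke^{-\mu/3}$. Let $\Lambda$ be the likelihood ratio of the resulting mixture against the inactive law. It suffices to prove $\mathbb E_0\Lambda^2\le1+o(1)$.

Under Bernoulli$(1/2)$, the likelihood ratios for means $1/2+d$ and $1/2+d'$ have inner product $1+4dd'$. With primes denoting an independent copy of the cells and signs, (3) gives
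$$\mathbb E_0\Lambda^2\le\mathbb P(\mathcal B)^{-2}\,\mathbb E\Big[\mathbf 1_{\mathcal B}\exp\Big\{\eta\sum_tU_t\sum_{l\text{ column}}\beta_l^2s_ls_l'g_t(z_l)g_t(z_l')\Big\}\Big],$$
where $U_t=\sum_{i\text{ row}}\beta_i^2s_is_i'\mathbf 1\{z_i=z_i'=t\}$. On $\mathcal B$ we have $|U_t|\le2\mu$.

*Step 1: the columns.* Put $x=\eta U$ and $V=\sum_tx_tg_t(z)g_t(z')$, with $z,z'$ independent and uniform. Each column contributes a factor of at most $\mathbb E\cosh V$. By (5),
$$|V|\le\|x\|_1\le\tfrac18\log k,\qquad\|x\|_2^2\le k^{-1/2}\log^{3/2}k.$$
Expanding the powers and using (6),
$$\mathbb EV^2\le\|x\|_2^2+\frac{10\log k}k\|x\|_1^2,\qquad\mathbb EV^4\le3\|x\|_2^4+\frac{10\log k}k\|x\|_1^4.$$
Since $\cosh V\le1+V^2/2+k^{1/8}V^4/24$, for large $k$ we obtain
$$\mathbb E\cosh V\le1+\|x\|_2^2+k^{-3/4}\|x\|_1^2.$$
The columns together thus contribute at most $\exp(\vartheta\|U\|_2^2)$, where $\vartheta=n\eta^2(1+Mk^{-3/4})$. With $\nu=n/k^2$, (5) gives
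$$\begin{aligned}\vartheta\mu&=k(\eta\mu)^2+k^{1/4}(\eta\mu)(\eta\mu M)\le\tfrac18\log k,\\ \nu\vartheta M&=(\eta\mu)(\eta\mu M)+k^{-3/4}(\eta\mu M)^2\to0.\end{aligned}\tag{7}$$

*Step 2: the rows.* Let $\zeta,\zeta_1,\dots,\zeta_M$ be i.i.d. $N(0,2\vartheta)$, and put $B=4\vartheta\mu+1$. By (7), $\iota=\mathbb P(|\zeta|>1)$ is smaller than any power of $1/n$. For $|u|\le2\mu$, Gaussian tilting gives
$$\mathbb E[e^{u\zeta};|\zeta|\le B]=e^{\vartheta u^2}\,\mathbb P(|\zeta+2\vartheta u|\le B)\ge(1-\iota)e^{\vartheta u^2}.$$
For fixed $(\zeta_t)$, independence of the rows gives
$$\mathbb Ee^{\sum_t\zeta_tU_t}\le\exp\Big\{\nu\sum_t(\cosh\zeta_t-1)\Big\}.$$
Combining the two displays,
$$\mathbb E\big[\mathbf 1_{\mathcal B}e^{\vartheta\|U\|_2^2}\big]\le(1-\iota)^{-M}\big(\mathbb E[e^{\nu(\cosh\zeta-1)};|\zeta|\le B]\big)^M.$$
Split the last expectation at $|\zeta|=1$ and use Cauchy–Schwarz on the outer part. It is at most
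$$\mathbb Ee^{\nu\zeta^2}+\big(\iota\,\mathbb Ee^{\nu e^B\zeta^2}\big)^{1/2}\le e^{4\nu\vartheta}+2\sqrt\iota,$$
because $\nu\vartheta e^B\le k^{-1/2}\log k\to0$. By (7), $\mathbb E_0\Lambda^2\le1+o(1)$.

*Step 3: counting errors.* Make each epoch wholly active or wholly inactive by an independent fair coin. In a given epoch, let $Q$ count those of its $2M$ potential change-points that have an estimate at distance less than $2h$. If the epoch is inactive, it has at least $Q$ false alarms. If it is active and $\mathcal G$ holds, it has $2M-Q$ misses of size at least $\Delta$. The expectations of $Q$ in the two cases differ by $o(M)$. Each epoch therefore contributes at least $(1-o(1))M$ expected errors, and (4) completes the proof. ∎

### Proof of Theorem 4.3

Given the positions, all $Y_b$ and $Y_b'$ are independent, since they use disjoint snapshots. After centering, they satisfy the hypothesis of Proposition 6.1(ii).

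A change-point $\tau$ *affects* $b$ if $(b-\frac32)h<\tau<(b+\frac12)h$. It affects at most two indices, which are consecutive and include that of its own window. Call an unaffected index *null*. Put $x=\log(nT)$.

*False alarms.* For null $b$, a $1/4$-net gives $\|Y_b\|_{\rm op},\|Y_b'\|_{\rm op}\le6\sqrt n$, except with probability $4\cdot9^ne^{-9n/2}$. The matrix $X_b$ depends only on data with index at most $b-2$. The statistic $\langle X_b,G_b\rangle$ is bilinear in $(Y_b,Y_b')$, and its coefficients have Frobenius norm $\|X_b\|_F\le1$. By Proposition 6.1(ii), with probability at least $1-C/n$ no null index raises an alarm.

*Regret.* An accepted $b$ has $\varsigma\|G_b\|_{\rm op}\le N^{-1/2}$. The Golden–Thompson inequality and the bound $e^y\le1+y+y^2$ on $[-1,1]$ give
$$\log\operatorname{tr}e^{\varsigma(S_b+G_b)}\le\log\operatorname{tr}e^{\varsigma S_b}+\varsigma\langle X_b,G_b\rangle+1/N.$$
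For a unit vector $v\in\mathbb R^{n^2}$, put $Z_b=\langle vv^\top-X_b,G_b\rangle$. Telescope within each residue class modulo 3, and use $\varsigma v^\top Sv\le\log\operatorname{tr}e^{\varsigma S}$. This yields
$$\sum_{b\text{ accepted}}Z_b\le108\,n\sqrt N\,(2\log n+1).\tag{8}$$

*The choice of $v$.* Take $m$ from (1). By Lemma 6.2, each piece splits into runs of between $\lfloor m/2\rfloor$ and $m$ consecutive nodes. Let $W$ project onto the vectors that are constant on these runs. It has rank $d\le3n/m$. Take $v=\operatorname{vec}(W)/\sqrt d$, so that
$$v^\top G_bv=\langle WY_bW,WY_b'W\rangle/d.$$
Assume $\Delta^*\ge\Delta$, and put $H=P_{j+1}-P_j$. The entries of $WHW-H$ are at most $4Lw\le\sqrt\Delta/20$ in absolute value. Some row of $H$ has norm at least $\sqrt{n\Delta}$, and $WHW$ has identical rows on each run. Hence
$$\mathcal E_j:=\tfrac h4\|WHW\|_F^2\ge hmn\Delta/12,\qquad\mathcal E_j/d\ge chn^2\Delta^2.$$

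*Affected indices.* In the absence of null alarms, the accepted affected indices are exactly those of missed change-points. If $\tau_j$ affects $b$, then $\mathbb EY_b=\alpha\sqrt hH/2$ and $\mathbb EY_b'=\alpha'\sqrt hH/2$ with $\alpha,\alpha'\in[0,1]$. At the window containing $\tau_j$, $\alpha=\alpha'=1$.

With probability at least $1-C/n$, the linear sub-Gaussian bound and Proposition 6.1(ii) give, for all affected $b$,
$$\langle WY_bW,WY_b'W\rangle\ge\alpha\alpha'\mathcal E_j-2\sqrt{\mathcal E_jx}-4dx\ge(\alpha\alpha'-\tfrac14)\mathcal E_j-8dx.$$
Acceptance also gives $\langle X_b,G_b\rangle\le4x$. Each missed change-point therefore contributes at least $\mathcal E_j/(2d)-24x\ge chn^2\Delta^2$ to (8), by the assumption on $\Delta$.

*Null indices.* Let $I_b$ indicate that there is no alarm at $b-1$ or $b+1$. In the absence of null alarms, the null indices contribute $\sum_{b\text{ null}}I_bZ_b$ to (8). Since $X_{b+1}$ depends only on data with index at most $b-1$, the pair $(I_b,X_b)$ is determined by the data with index at most $b+1$ other than $b$. So are the earlier terms in the same residue class.

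Within each class, the $I_bZ_b$ are thus martingale differences with variance at most 4. By Chebyshev's inequality, their total is at least $-3n\sqrt N$ with probability at least $1-12/n^2$.

Substituting into (8), the number of misses is at most $Cn\sqrt N\log n/(hn^2\Delta^2)$. ∎

### Proof of Theorem 4.4

We use the following result [19, Sections 2.3 and 2.5]. Let binary observations be conditionally independent with random means $X_e\in[\frac14,\frac34]$, and let $\theta$ be a function of $X$. Then every polynomial $F$ of degree at most $D$ satisfies
$$\mathbb E(F-\theta)^2\ge\mathbb E\theta^2-\sum_{|\alpha|\le D}16^{|\alpha|}\kappa_\alpha^2.\tag{9}$$
Here $\alpha$ ranges over sets of coordinates, and $\kappa_\alpha$ is the joint cumulant of $\theta$ and $(X_e)_{e\in\alpha}$. The bound extends to any $\theta$ that is independent of the observations given $X$, by applying it to $\mathbb E[\theta\mid X]$.

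Use the hard family with a single position vector. Slot $t$ is active when $\theta_t=1$, and all $a_t$ and $g_t$ are independent and uniform. Take
$$p=\min\Big\{\frac12,\ \frac{c}{D^7hn\Delta^2\sqrt{N'}}\Big\}.$$
Properties 1 and 2 follow from the construction. Since $\Delta\ge1/n$, we have $k^2\le n$.

Condition on the halves and the $\beta_i$, and fix the target $\theta_{t_0}$. A coordinate with random mean specifies a slot, one of $5h$ snapshots, a row and a column. Join two coordinates if they share a slot, a row or a column. Mixed cumulants of independent families vanish. A nonempty $\alpha$ therefore contributes only if it is connected and uses slot $t_0$. We may subtract $1/2$ from each $X_e$ without changing these cumulants.

*Moments.* For a set $B$ of coordinates, let $\ell(B)$ be its number of slots. Let $\rho(B)$ be the number of vertices minus the number of components in its row–slot incidence graph.

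Call a partition of the columns of $B$ *even* if each pair (slot, class) contains an even number of coordinates. The rank of a partition is the number of columns minus the number of classes. Let $\chi(B)$ be the least rank of an even partition, or $\infty$ if there is none.

Consider the mean of a product of the terms in (3). Averaging the signs gives zero unless each row and column occurs an even number of times. The constraints $z_i=a_t$ have probability $k^{-\rho(B)}$. Averaging the $g_t$ leaves the probability that the cells induce an even partition. Hence
$$0\le\mathbb E\prod_{e\in B}(X_e-\tfrac12)\le(\lambda|B|)^{|B|}p^{\ell(B)}k^{-\rho(B)-\chi(B)}.\tag{10}$$
The same bound holds with an extra factor $\theta_{t_0}$ in the product.

*Cumulants.* The functions $\ell$ and $\rho$ are subadditive over disjoint unions. So is $\chi$: the join of even partitions is even for the union, and its rank is at most the sum of their ranks.

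Put $u=|\alpha|$. The coefficients in the moment–cumulant formula have total absolute value at most $(u+1)^u$. Thus (10) gives
$$|\kappa_\alpha|\le(2u^2\lambda)^up^{\ell}k^{-\rho-\chi},\tag{11}$$
where $\ell,\rho,\chi$ now refer to $\alpha$. If $\kappa_\alpha\ne0$, then $\chi<\infty$ and every slot, row and column occurs an even number of times. Writing $n_r$ and $n_c$ for the numbers of rows and columns, we get $\ell,n_r,n_c\le u/2$.

Take an even partition of rank $\chi$. Form a bipartite graph whose vertices are its $n_c-\chi$ classes and the $n_r+\ell-\rho$ row–slot components, with an edge wherever a coordinate joins the two. This graph is connected, and each edge accounts for at least two coordinates. Therefore
$$\rho+\chi\ge n_r+n_c+\ell-1-u/2.\tag{12}$$

*Summation.* At most $(N')^{\ell-1}n^{n_r+n_c}(5hu^3)^u$ sets that use slot $t_0$ have given values of $(u,\ell,n_r,n_c)$. By (11) and (12), their contribution to (9) is at most
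$$p^2(16u^7\eta k)^u\Big(\frac n{k^2}\Big)^{n_r+n_c}\Big(\frac{N'p^2}{k^2}\Big)^{\ell-1}\le p^2\omega^u,$$
where
$$\omega=16D^7\eta\mu\max\Big\{1,\ \frac{p\sqrt{N'}}k\Big\}.$$
Here we used $n/k^2\ge1$, $n_r+n_c\le u$ and $2(\ell-1)\le u$.

Since $\eta\mu\asymp hn\Delta^{3/2}$ and $\eta\mu/k\asymp hn\Delta^2$, a small enough $c$ gives $\sum_{u\ge1}u^3\omega^u\le0.01$. As $\kappa_\emptyset=p\le1/2$, (9) yields
$$\mathbb E(F-\theta_{t_0})^2\ge p-1.01p^2\ge0.99\,p(1-p).$$
Averaging over the halves and the $\beta_i$ proves property 3. ∎
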